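# The Sample Complexity of Learning State Types for Relocatable Action Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A relocatable action model shares experience among states of the same type, provided that someone supplies the types. This paper studies the cost of learning them from percepts instead. The task is episodic, the next-state function is known, and the type function belongs to an arbitrary known class. When outcomes are observed, the cost is governed by the *isolation number* $\mathfrak s$ of the class, a form of star number. With $m$ actions, horizon $H$ and returns in $[0,1]$, an $\epsilon$-optimal policy can be found in $\tilde O(\mathfrak s mH^7/\epsilon^2)$ episodes, with no further dependence on the size of the class or the numbers of states and outcomes. For every class with $2\le \mathfrak s\le 2^H$ and every small $\epsilon$, some environment requires $\Omega(\mathfrak s m/\epsilon^2)$ episodes. When outcomes are hidden, a two-type class with small isolation number can require exponentially many episodes. The results concern samples, not computation.

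## Introduction

Leffler, Littman, & Edmunds (2007) showed that an agent that knows the type of every state, and the geometry linking the states, can learn at a cost proportional to $kml$, for $k$ types, $m$ actions and $l$ outcomes. They also showed that an agent knowing nothing about the types is no better off than in a general Markov decision process (MDP). Their robot obtained its types from a classifier tuned by hand. They left open how to learn types from perception, and in a footnote they set aside outcomes that cannot be observed.

Later work treats special cases. Brunskill *et al.* (2009) allow continuous outcomes with known types and Gaussian noise. Diuk, Li, & Leffler (2009) choose among a finite list of structures, at a cost nearly linear in its length. Modi *et al.* (2020) show that a cost logarithmic in the number of candidate abstractions is impossible in general. Wan *et al.* (2024) study a single outcome distribution shared by all states and actions, with bounds that grow with the effective number of outcomes.

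General theories of exploration also leave the question open. The "knows what it knows" (KWIK) framework (Li *et al.* 2011) and the eluder dimension (Russo & Van Roy 2013) give no finite bound even for a threshold on one real feature. Bounds based on the star number (Foster *et al.* 2020; 2021) handle thresholds, but they multiply it by the logarithm of the size of a model or value class. For relocatable action models, that logarithm grows with the type class and with $l$.

This paper addresses both open issues, for episodic tasks with a known next-state function. With observed outcomes, Theorems 1 and 3 determine the worst-case cost for *every* nontrivial class of type functions, up to logarithms and a polynomial in the horizon. The cost is that of a known-type problem in which $k$ is replaced by the isolation number and $l$ is absent. The types need not be well separated, and the outcome distributions are arbitrary. Theorem 2 then shows that unknown types and hidden outcomes, each tractable alone, can together be exponentially hard.

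## Background

A relocatable action model (RAM; Sherstov & Stone 2005) has states $S$, $m\ge2$ actions, a finite set of types $C$, and outcomes $O$. Taking action $a$ in a state $s$ of type $c$ draws an outcome $o$ from a distribution $t(c,a)$ and moves the agent to $\eta(s,o)$. The sets $S$ and $O$ may be finite or countable.

Each state has a *percept* $\phi(s)$, and its type is $\kappa(\phi(s))$ for some $\kappa$ in a class $\mathcal K$. The learner knows $\mathcal K$, $\phi$ and $\eta$. It does not know $\kappa$ or $t$, and it is never shown a type. Outcomes are *observed* if it sees each $o$, and *hidden* if it sees only states.

An episode takes $H$ steps from a fixed start state. A *history* at level $h$ is a sequence $z=(a_1,o_1,\dots,a_{h-1},o_{h-1})$, which determines the current state. Each complete history, at level $H+1$, has a known return $\rho(z)\in[0,1]$. This covers normalized sums of rewards, including unknown rewards that are reported as part of the outcome. A learner *succeeds* if, for all $\kappa\in\mathcal K$ and all $t$, it outputs with probability at least $9/10$ a policy whose expected return is within $\epsilon$ of optimal. Policies may depend on everything observed during the episode.

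### The Isolation Number

A finite set of percepts is *isolable* if, for each of its members, some $\kappa\in\mathcal K$ gives that member a type that it gives to no other member. The *isolation number* $\mathfrak s$ is the supremum of the sizes of isolable sets. If $\kappa$ is known and uses $k$ types, then $\mathfrak s=k$. If $\kappa$ is unconstrained on $n$ percepts and $k\ge2$, then $\mathfrak s=n$.

The quantity is not new. The *non-redundancy* of a set family is the largest size of a set $J$ such that each singleton of $J$ is the intersection of $J$ with a member of the family (see Brakensiek & Guruswami 2025). The isolation number is the non-redundancy of the regions $\kappa^{-1}(c)$. It is a variant of the star number of Hanneke & Yang (2015).

## Learning Problems and Analysis

We begin with lower bounds, which use a common family of environments.

**Example Dynamics.** The agent starts at the root of a binary tree whose interior nodes all have percept $\phi_0$. One component of every outcome is the parity of the action taken, whatever the type. Inside the tree, $\eta$ uses only this component, to choose a child. The agent can therefore walk to any leaf.

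**Outcomes Observed.** Every isolable set gives rise to a bandit problem.

**Theorem 1** *Let $\mathcal K$ have isolation number $2\le\mathfrak s\le\infty$, and let $\epsilon\le1/12$. For all $m\ge2$ and $H\ge1$, there are $\phi,\eta,\rho$ with four outcomes for which every successful learner needs $\Omega(m\min\{\mathfrak s,2^H\}/\epsilon^2)$ episodes, even with observed outcomes.*

*Proof.* Let $\nu=\min\{\mathfrak s-1,2^{H-1}\}$, and let $\phi_0,\dots,\phi_\nu$ be isolable, with $\kappa_i$ isolating $\phi_i$. Use a tree of depth $H-1$. Leaf $i\le\nu$ has percept $\phi_i$, and all other states have percept $\phi_0$. The second component of an outcome is a coin flip. The return is the last flip if the leaf is among the first $\nu$, and is zero otherwise.

In the reference environment, all coins are fair. In environment $(i,a)$, the type function is $\kappa_i$, and action $a$ in type $\kappa_i(\phi_i)$ has a coin of mean $1/2+3\epsilon$. Only leaf $i$ has this type, so we have a bandit with $M=\nu m\ge2$ arms. The standard argument (Mannor & Tsitsiklis 2004) now applies.

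In environment $(i,a)$, an $\epsilon$-optimal policy pulls arm $(i,a)$ with probability at least $2/3$. One run of the learner's output therefore pulls it with probability at least $0.6$. Each training pull of that arm adds at most $24\epsilon^2$ to the relative entropy of the reference environment with respect to environment $(i,a)$. For $K$ training episodes, Pinsker's inequality averaged over the arms gives $0.6\le 1/M+\sqrt{12\epsilon^2K/M}$. Hence $K=\Omega(M/\epsilon^2)$. ∎

**Outcomes Hidden.** If the types are known, the transition probabilities are linear in the $kml$ entries of $t$. Hidden outcomes then cost only a polynomial in $k,m,l,H$ and $1/\epsilon$, for rewards that depend on states and actions (Ayoub *et al.* 2020). If the outcomes are observed, Theorem 3 below gives a polynomial bound for unknown types. The two guarantees cannot be combined.

**Theorem 2** *For infinitely many $l$, there is a two-type class $\mathcal K$, and there are $\phi,\eta,\rho$ with two actions, $l$ outcomes and $H=O(l^2)$, such that:*

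1. *$\mathfrak s\le l$, and at most $l$ members of $\mathcal K$ agree with any labeling of $l$ distinct percepts;*
2. *with hidden outcomes, every successful learner needs $2^{\Omega(l^{1/20})}$ episodes, even for $\epsilon=1/2$.*

By the first property, $\mathcal K$ is even KWIK-learnable from type labels, with at most $2l$ abstentions. The construction uses the set systems of Nisan & Wigderson (1994), and is in the spirit of the nearly orthogonal vectors of Alon & Szegedy (1999).

*Proof.* Let $v$ be a large power of two, and put $u=v^{10}$, $r=v^7$ and $N=u^v$. Let $E_1,\dots,E_N\subset\mathbb F_u^2$ be the graphs of the polynomials of degree less than $v$. Each has $u$ points, and any two share fewer than $v$ points. Draw independent uniform functions $\xi_1,\dots,\xi_N:\mathbb F_u^2\to\{\pm1\}$, and write $\xi_i(E)=\sum_{e\in E}\xi_i(e)$.

Fix $i$ and a set $J\subseteq[N]$ of size $r$. The *pattern* of $i$ on $J$ records which $j\in J$ have $\xi_i(E_j)=0$. For $j\in J$, at most $rv=v^8$ points of $E_j$ are shared with other sets indexed by $J$. By Hoeffding's inequality, except with probability $2re^{-v^2/2}$, the shared signs of every $E_j$ sum to at most $v^5=\sqrt u$ in absolute value.

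Condition on such shared signs. The remaining sums are independent, and each has between $u/2$ and $u$ terms. Since $u$ is even, each has the right parity to cancel its shared sum, and it does so with probability between $\Omega(v^{-5})$ and $1/2$. Any given pattern thus has probability at most
$$2re^{-v^2/2}+(1-\Omega(v^{-5}))^r=e^{-\Omega(v^2)}\le N^{-3}.$$
The probability that some $r$ indices share a pattern on some $J$ is at most $N^r2^rN^rN^{-3r}=o(1)$. Also, $\xi_i(E_i)=0$ has probability $o(1)$. We may therefore fix the $\xi_i$ so that no $r$ indices share a pattern on any $J$, and so that $\mathcal I=\{i:\xi_i(E_i)\ne0\}$ has at least $N/2$ members. Negating $\xi_i$ if necessary, we have $\xi_i(E_i)\ge2$ for $i\in\mathcal I$.

The percepts are $\phi_0$ and $1,\dots,N$. Let $\mathcal K=\{\kappa_i:i\in\mathcal I\}$, where $\kappa_i(j)=1$ if $j=i$ or $\xi_i(E_j)=0$, and every other percept has type 0. Unless $i\in J$, the values of $\kappa_i$ on $J$ are its pattern. So fewer than $2r$ members of $\mathcal K$ agree with any labeling of $J$.

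Now take an isolable subset of $[N]$ of size $M>r$, and let $J$ consist of $r$ of its members. The functions isolating the other $M-r$ members are distinct, and each is constant on $J$. Hence $M-r<4r$ and $\mathfrak s\le5r$. This proves the first property for $l=4u^2$.

Use a tree with $N$ leaves, where leaf $j$ has percept $j$. An outcome consists of the action's parity, a point $e\in\mathbb F_u^2$, and a sign. The agent stays at its leaf for $u^4$ steps, and the state records the time and a tally. At leaf $j$, the sign is added to the tally if $e\in E_j$. The return is 1 if the final tally is at least $u^2$, and 0 otherwise.

In environment $i$, the type function is $\kappa_i$ and $e$ is uniform. The sign is a fair coin for type 0 and equals $\xi_i(e)$ for type 1. At every leaf $j\neq i$, *whichever its type*, the tally moves up and down with probability $1/(2u)$ each. At leaf $i$, its drift is at least $2/u^2$ per step. The final tally has variance at most $u^3$. By Chebyshev's inequality, leaf $i$ has value at least $1-1/u$, and all other leaves have value at most $1/u$.

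A $1/2$-optimal policy must thus enter leaf $i$ with probability at least $1/3$. So, over $K$ training episodes and one run of the output, leaf $i$ is entered with probability at least $0.3$. Until it is entered, the observed states have the same law as in a reference environment where all signs are fair. Summing over $i\in\mathcal I$ in that environment gives $K+1\ge0.15N$. Finally, $N\ge 2^v$ and $v=(l/4)^{1/20}$. ∎

## Algorithm

From here on, outcomes are observed. The algorithm does not try to identify the types, since two arbitrary outcome distributions may be impossible to tell apart. It estimates only the expectations needed for planning.

A *pair* $x=(z,a)$ is a history and an action, and $xo$ is the history formed by appending outcome $o$. For a function $f$ on histories, let $Tf(x)$ be the expectation of $f(xo)$ when action $a$ is taken after $z$. The following estimator is constructed in the next section.

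**Proposition 1** *Fix a distribution $\mu$ on level-$h$ pairs, a function $f$ from level-$(h+1)$ histories to $[0,1]$, and $\delta\le1/2$. From $N-1\ge1$ independent draws from $\mu$ and their outcomes, a randomized rule assigns to every level-$h$ pair a subinterval of $[0,1]$ of positive length, such that:*

1. *for each fixed $x$, the interval misses $Tf(x)$ with probability at most $2\delta$;*
2. *its expected length at an independent $x\sim\mu$ is at most $4(\sqrt{\Gamma/N}+\delta)$, where $\Gamma=O(\mathfrak s m\log(N/\delta)\log^{23}N)$.*

The intervals are valid everywhere, but they are short only where the data came from. As in Liu *et al.* (2023), we therefore collect fresh data from a randomized policy and bound only its own uncertainty. Our policy comes from replacing the maximum in the backup of interval widths by a $p$-norm. This makes the width at the root shrink geometrically.

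**Algorithm 1: RAM-Width.**

*Constants:* $p=H\lceil\log_2m\rceil$, $\theta=m^{-1/p}$, the number of phases $\Phi$, and the parameters $N,\delta$ of Proposition 1.

*Tables:* a lower value $Q(x)$ and a width $d(x)$ for each pair. Initially $Q(x)=0$, and $d(x)=\theta^{h-H}$ at level $h$. The tables define
$$V(z)=\max_aQ(z,a),\qquad W(z)=\Big(\sum_a d(z,a)^p\Big)^{1/p},$$
with $V=\rho$ and $W=0$ on complete histories.

*Repeat $\Phi$ times:*

1. Freeze the policy $\pi(a\mid z)=d(z,a)^p/W(z)^p$.
2. For $h=H,\dots,1$:
   - Run $N-1$ new episodes with $\pi$.
   - From their $h$th steps, form intervals $[\alpha,\beta]$ for $TV(x)$ and $[\alpha',\beta']$ for $TW(x)$, for every level-$h$ pair $x$.
   - Set $Q(x)\leftarrow\max\{Q(x),\alpha\}$ and $d(x)\leftarrow\min\{d(x),\beta-\alpha+\beta'\}$.

*Return* the policy $\hat\pi$ that is greedy for $Q$.

Since $\theta^H\ge1/2$, we always have $0<d\le2$ and $W\le2$. The interval for $TW$ comes from applying Proposition 1 to $W/2$. Table entries can be evaluated on demand by a finite recursion.

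**Theorem 3** *Suppose that outcomes are observed and $\mathfrak s<\infty$. For every $\phi,\eta,\rho$ and $\epsilon\in(0,1)$, RAM-Width with suitable $\Phi,N,\delta$ succeeds within $\tilde O(\mathfrak s mH^7/\epsilon^2)$ episodes. The hidden factor is a fixed power of $\log(\mathfrak s mH/\epsilon)$.*

With Theorem 1, this shows that a class admits a bound polynomial in $m,H,1/\epsilon$ over all environments with observed outcomes exactly when $\mathfrak s$ is finite.

*Proof.* A subscript $j$ denotes the tables after phase $j$, and $z_1$ is the empty history. The functions $Q_j,V_j$ are nondecreasing in $j$, and $d_j,W_j$ are nonincreasing. Levels are processed backward, so the intervals of phase $j$ concern $TV_j$ and $TW_j$. Let $\omega_j(x)$ be the sum of their lengths.

**Bad Pairs.** Call a pair *bad* if any of its intervals is ever wrong, and *good* otherwise. Each pair is bad with probability at most $4\Phi\delta$. Let $b$ be $m^H$ times the expected number of bad pairs that the uniformly random policy meets in one episode. Then $\mathbb E b\le4m^HH\Phi\delta$.

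No policy makes a pair more than $m^H$ times as likely as the uniform policy does, a comparison used by Kearns, Mansour, & Ng (1999). So *every* policy meets at most $b$ bad pairs in expectation. This replaces a union bound over states.

At a good pair,
$$Q_j\le TV_j,\qquad TW_j\le d_j\le TW_j+\omega_j,\qquad Q_j+d_j\ge\min\Big\{1,\ \min_{i\le j}T(V_i+W_i)\Big\}.\tag{1}$$
The first two inequalities follow from monotonicity and from $d_0\ge TW_0$. The third holds for $j\ge1$ by the update rule. For the fourth, either $d_j=d_0\ge1$, or $d_j=\beta-\alpha+\beta'$ for the intervals of some phase $i\le j$, in which case $Q_j+d_j\ge\beta+\beta'$.

**Small Width Suffices.** Let $V^*$ be the optimal value function, and let $D=\max_j(V^*-V_j-W_j)_+\le1$. If $a$ is optimal at $z$ and $(z,a)$ is good, the last part of (1) gives $D(z)\le TD(z,a)$. Since $D$ vanishes on complete histories, $D(z_1)\le b$. In the same way, the first part of (1), applied along $\hat\pi$, gives $V_\Phi(z_1)-V^{\hat\pi}(z_1)\le b$. Hence
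$$V^*(z_1)-V^{\hat\pi}(z_1)\le W_\Phi(z_1)+2b.\tag{2}$$

**The Width Shrinks.** Fix a phase. Write $d,W$ for the tables before it, $d^+,W^+$ for those after it, and $\omega$ for its interval lengths. For $0\le v\le u$, define
$$\psi(u,v)=u-v^p/u^{p-1},\qquad\psi(0,0)=0.$$
This function is nonnegative, concave and positively homogeneous, and hence superadditive. It is $p$-Lipschitz in $v$. Put $G(z)=\psi(W(z),W^+(z))$ and $G(x)=\psi(d(x),d^+(x))$.

At a good pair, write $d=TW+\gamma$ with $\gamma\ge0$. By (1), superadditivity and Jensen's inequality,
$$G(x)\ge\psi(d,TW^+)-p\omega\ge\psi(TW,TW^+)+\gamma-p\omega\ge TG(x)+\gamma-p\omega.\tag{3}$$
At a history $z$, we have $W(z)\ge d(z,a)$ for every $a$, so
$$G(z)=W(z)\sum_a\pi(a\mid z)\Big(1-\frac{d^+(z,a)^p}{d(z,a)^p}\Big)\ge\sum_a\pi(a\mid z)G(z,a).\tag{4}$$
The power-mean inequality also gives
$$\sum_a\pi(a\mid z)d(z,a)\ge\theta W(z).\tag{5}$$

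Let $\Xi(z)$ be the expected sum of $p\omega(x)+2\cdot\mathbf 1\{x\text{ bad}\}$ over the pairs that $\pi$ meets from $z$ onward. We claim that $G(z)\ge\theta^{H+1-h}W(z)-\Xi(z)$ at level $h$. This is trivial at level $H+1$. If it holds at level $h+1$, then (3) gives $G(x)\ge\theta^{H-h}d(x)-T\Xi(x)-p\omega(x)$ at good pairs. At bad pairs, $G(x)\ge0\ge\theta^{H-h}d(x)-2$. Now (4) and (5) give the claim at level $h$.

At the root, $p(W-W^+)\ge G\ge W/2-\Xi$. Each batch is independent given the policy and the functions being estimated, so Proposition 1 applies to it. With $\bar\omega=12(\sqrt{\Gamma/N}+\delta)$, we obtain
$$\mathbb E W^+(z_1)\le\Big(1-\frac1{2p}\Big)\mathbb E W(z_1)+H\bar\omega+\frac{2\,\mathbb E b}{p}.$$
Iterating and using (2), the expected suboptimality of $\hat\pi$ is at most
$$2e^{-\Phi/(2p)}+2pH\bar\omega+6\,\mathbb E b.$$

Take $\Phi=\lceil2p\ln(100/\epsilon)\rceil$ and $\delta=\epsilon/(1000\,m^HH\Phi)$. Choose $N$ so that $24pH\sqrt{\Gamma/N}\le\epsilon/50$. The bound is then below $\epsilon/10$, and Markov's inequality gives success. Since $\log(1/\delta)=\tilde O(H)$, it suffices to take $N=\tilde O(\mathfrak s mH^5/\epsilon^2)$. The algorithm uses fewer than $\Phi HN$ episodes. ∎

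## Estimation without Types

It remains to prove Proposition 1. Three things make it difficult. The learner does not know which samples may be pooled, every query asks about a different function of the outcome, and a union bound over type functions would cost a second factor of $\mathfrak s$.

Throughout, $\|\cdot\|$ is the maximum norm, $L=\lceil\log_2N\rceil+1$, and $\Lambda=\ln(N/\delta)$.

**Lemma 1** *Let $\mathcal P$ be a family of partitions of $[N]$ whose cells, taken together, have non-redundancy at most $\sigma$. Let $y_1,\dots,y_N\in[0,1]^N$ be independent, with means $g_i$ that are constant on each cell of an unknown $P^*\in\mathcal P$.*

*There is a procedure that reads $y_i$ only for $i$ in a random set. The law of this set depends only on $N$, it is independent of the data, and it omits each $i$ with the same probability, at least $1/2$. For each unread $i$, the procedure outputs $\hat g_i\in[0,1]^N$ and $w_i\in(0,1]$. With probability at least $1-\delta$,*
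$$\|\hat g_i-g_i\|\le w_i\ \text{ for all unread } i,\qquad \sum_{i\text{ unread}}w_i^2=O(\sigma\Lambda L^{23}).$$

*Proof of Proposition 1.* Insert the query $x$ among the sampled pairs at a uniformly random position $J$, obtaining $x_1,\dots,x_N$. Give it an imaginary outcome, which will not be read. Relocate each outcome to every pair by setting
$$y_i=(f(x_1o_i),\dots,f(x_No_i)).$$
The mean $g_i$ depends only on the type and action of $x_i$, and its $i$th coordinate is $Tf(x_i)$.

Each $\kappa\in\mathcal K$ partitions $[N]$ by type and action. In a set witnessing the non-redundancy of these cells, the members with a given action have distinct percepts that form an isolable set. So we may take $\sigma=\mathfrak s m$.

Run the procedure of Lemma 1 conditioned on $J$ being unread. Report the $J$th coordinate of $\hat g_J$, plus or minus $w_J$, clipped to $[0,1]$. The conditioning at most doubles the failure probability, which proves the first claim.

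If $x\sim\mu$, then before the conditioning $J$ is independent of the list, the outcomes and the set read. Let $\Gamma$ be the bound on $\sum w_i^2$. By Cauchy–Schwarz,
$$\mathbb E[w_J\mid J\text{ unread}]\le\frac2N\,\mathbb E\sum_{i\text{ unread}}w_i\le2\big(\sqrt{\Gamma/N}+\delta\big).\qquad ∎$$

### Set Families

Let $\mathcal B$ be a family of non-redundancy at most $\sigma$ on at most $N$ items. Restricting it to a subset of the items does not increase its non-redundancy. We use two standard facts.

**(F1)** The members of $\mathcal B$ have at most $e^{\sigma L}$ distinct unions. Indeed, a set shattered by the unions witnesses non-redundancy, so Sauer's lemma gives the bound $(N+1)^\sigma$.

**(F2)** The members of size at most $j$ cover at most $\sigma j$ items. Indeed, each member of a minimal subcover has a private item, so the subcover has at most $\sigma$ members.

The next lemma is due to Brakensiek & Guruswami (2025), and was sharpened by Lovett, Meka, & Wang (2026). For completeness, we prove a version with weaker logarithms, using superimposed codes (Kautz & Singleton 1964) in place of their entropy argument.

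**Lemma 2** *For each $\lambda\ge1$, there is a set $I$ of $O(\lambda\sigma L^6)$ items such that, for every $j\ge1$, the members $B\in\mathcal B$ of size at most $j$ have at most $O(N^2)e^{j/\lambda}$ distinct traces $B\setminus I$.*

*Proof.* Let $1/N\le\alpha\le1$. We first show that a distribution on such a family that covers each item with probability at most $\alpha$ has an atom of mass at least $\frac12e^{-c\alpha\sigma L^4}$. Here $c\ge1$ is an absolute constant.

Draw $r=\lceil1/\alpha\rceil\le N$ members $B_1,\dots,B_r$ independently. By Chernoff's bound, with probability at least $1/2$ no item is covered more than $12L$ times. Call such a tuple sparse.

There are $O(L^3)$ subsets of $[r]$, called tests, such that for every index and every set of at most $12L$ other indices, some test contains the former and avoids the latter. Random tests of density $1/(12L)$ have this property, by a union bound. In a sparse tuple, $B_i$ is the intersection, over the tests containing $i$, of the unions indexed by those tests. By (F1), there are thus at most $e^{c\sigma L^4}$ sparse tuples. The largest atom $a$ satisfies $e^{c\sigma L^4}a^r\ge1/2$, as required.

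Now fix a power of two $j\le2N$ and put $\alpha=j/(2c\lambda\sigma L^4)$. We construct a set $I_j$ of size $O(\lambda\sigma L^5)$ that leaves $O(N^2)e^{j/(2\lambda)}$ traces. If $\alpha>1$, the empty set works by (F1). If $\alpha<1/N$, the set of all items works.

Otherwise, start with $I_j$ empty, and give each member $B$ of size at most $j$ the weight $2^{|B\setminus I_j|}$. The total weight is $e^{O(jL)}$. While members remain, normalize their weights into a distribution on traces, and proceed as follows.

- If some item outside $I_j$ is covered with probability above $\alpha$, add it to $I_j$. The total weight shrinks by a factor $1-\alpha/2$ or better.
- Otherwise, some trace has mass at least $\frac12e^{-j/(2\lambda)}$. Discard all members with that trace.

The total weight is at least 1 while any member remains. So we add $O(jL/\alpha)=O(\lambda\sigma L^5)$ items and discard $O(jL)e^{j/(2\lambda)}$ traces. Members discarded together keep a common trace as $I_j$ grows. Take $I=\bigcup_jI_j$, and round an arbitrary size up to a power of two. ∎

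### Proof of Lemma 1

The procedure first fits the means well on average. It then searches for the places where the fit is wrong, and assigns them large widths.

There are $R=2+512L^5$ rounds. In each, every item is marked independently with probability $q=1/(2R)$. The marked items are the ones read, so an item is unread with probability $(1-q)^R\ge1/2$.

An item is *fresh* if it was not marked in an earlier round. For fresh $i$, put $\tilde y_i=y_i/q$ if $i$ is marked in the current round, and $\tilde y_i=0$ otherwise. Given the past, these vectors are independent, with means $g_i$ and entries in $[0,1/q]$. For fixed vectors $u_i$, Hoeffding's inequality gives
$$\Pr\Big(\Big|\sum_i\langle u_i,\tilde y_i-g_i\rangle\Big|>\zeta\Big)\le2\exp\Big(-2q^2\zeta^2\Big/\sum_i\|u_i\|_1^2\Big).\tag{6}$$
In each round, we assume a concentration event that fails with conditional probability at most $\delta/R$.

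For a vector $v$, let $v^\circ$ be a signed coordinate vector with $\langle v^\circ,v\rangle=\|v\|$. Cells of $P^*$ are called *true* cells.

**Fitting.** In round 1, average $\tilde y_i$ over each cell of each partition, and clip the averages to $[0,1]^N$. Each partition thereby gives a candidate $f=(f_i)_{i\in[N]}$.

Label the cells of a partition by $L$-bit strings. The partition is then determined by $L$ unions of cells, so (F1) shows that there are at most $e^{\sigma L^2}$ candidates. There are at most $\sigma$ true cells, and by (6) the squared error on a true cell $B$ is $O(\Lambda/(q^2|B|))$. The candidate $f^*$ of $P^*$ therefore satisfies $\sum_i\|f_i^*-g_i\|^2=O(\sigma\Lambda/q^2)$.

Round 2 selects a candidate by the minimum-distance method of Yatracos (1985). With sums taken over the items fresh in that round, put $\operatorname{dist}(f,f')^2=\sum_i\|f_i-f_i'\|^2$ and
$$Z(f,f')=\frac1{\operatorname{dist}(f,f')}\sum_i\|f_i-f'_i\|\,\big\langle(f_i-f_i')^\circ,\ f_i-\tilde y_i\big\rangle.$$
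Set $Z=0$ when the distance is zero. By Cauchy–Schwarz,
$$\operatorname{dist}(f,f')-\operatorname{dist}(f',g)\le\mathbb E Z(f,f')\le\operatorname{dist}(f,g).$$
By (6), all these statistics are within $\zeta=O(\sqrt{\sigma L^2+\Lambda}/q)$ of their means.

Let $\hat g$ be the candidate that minimizes $\max_{f'}Z(f,f')$. Comparing it with $f^*$ gives $\operatorname{dist}(\hat g,f^*)\le2\operatorname{dist}(f^*,g)+2\zeta$. So the errors $e_i=\|\hat g_i-g_i\|$ of the fresh items satisfy
$$\sum_ie_i^2\le\mathcal E=O(\sigma\Lambda L^2/q^2).\tag{7}$$

We now pass through the scales $\Delta=1,\frac12,\dots,2^{1-L}$. At scale $\Delta$, some items are *retired* and given the width $w_i=\Delta$. An item is *active* if it is fresh and not retired. We maintain the invariant that $e_i\le\Delta$ for all active items at scale $\Delta$, which holds initially. Put $\tau=\Delta/(8L)$.

**Separating.** From $\hat g$, we construct $2L^2$ sets $X\subseteq[N]$ with the following property.

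> (∗) If an item $i$ and a vector $v$ satisfy $\|\hat g_i-v\|>\Delta/2$, then some $X$ contains $i$ and has $\|\hat g_j-v\|>\tau$ for all $j\in X$.

We use ball carving (Awerbuch & Peleg 1990), with distances $\|\hat g_i-\hat g_j\|$. To form a *layer*, make all unclustered items available. Repeatedly choose an available center, and grow a ball of available items around it. Start at radius zero, use steps of $2\tau$, and stop when the next step would at most double the size. This takes at most $L-1$ steps. Make the ball a cluster, and make it and the next shell unavailable.

A layer clusters at least half the unclustered items, so $L$ layers suffice. Clusters have diameter at most $4\tau(L-1)$, and those in one layer are more than $2\tau$ apart. Give the clusters of each layer distinct $L$-bit labels. For each layer, bit position and bit value, let $X$ be the union of the matching clusters.

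To check (∗), consider the layer containing $i$. The ball of radius $\tau$ about $v$ meets at most one of its clusters. It does not meet the cluster of $i$, because $\tau+4\tau(L-1)<\Delta/2$. Choose a bit on which these two clusters differ, or any bit if the ball meets none.

**Sweeping.** For each $X$ in turn, perform $256L^2$ *sweeps*, each using one round. In a sweep, let $Y$ be the set of active items in $X$, and put $\lambda=c_0/(q\tau)^2$ for a large constant $c_0$.

Apply Lemma 2 to the sets $B\cap Y$, where $B$ ranges over all cells. Enlarge the resulting set $I$ by all the sets $B\cap Y$ of size at most $\lambda\Lambda$. By (F2), $|I|=O(\lambda\sigma\Lambda L^6)$.

A *test set* is a nonempty set $D=(B\cap Y)\setminus I$ with $|D|\ge|B\cap Y|/2$. Every test set has more than $\lambda\Lambda/2$ items, and there are $O(N^2)e^{2j/\lambda}$ test sets of size $j$. Split each test set by a fixed rule into parts $D_1,D_2$ of sizes $\lfloor|D|/2\rfloor$ and $\lceil|D|/2\rceil$. Let $v_D$ be the average of $\tilde y_i$ over $D_1$, and put
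$$Z(D)=\frac1{|D_2|}\sum_{i\in D_2}\big\langle(v_D-\hat g_i)^\circ,\ \tilde y_i-\hat g_i\big\rangle.$$

We require $\|v_D-\mathbb Ev_D\|\le\tau/8$ and $|Z(D)-\mathbb E[Z(D)\mid v_D]|\le\tau/8$ for all test sets. By (6), a test set of size $j$ violates this with probability at most $2(N+1)e^{-c_0j/(96\lambda)}$. For large $c_0$, the sum over all test sets is at most $\delta/R$.

Call $D$ *suspicious* if $Z(D)\ge\tau/2$. Choose a smallest set $U\subseteq Y$ that contains at least a $1/(128L)$ fraction of every suspicious set. Retire $I\cup U$. This ends the sweep.

**Few Items Are Retired.** The conditional mean of $Z(D)$ is at most the average of $e_i$ over $D_2$. For a suspicious set, this average is therefore at least $3\tau/8$. Since $e_i\le\Delta$, at least a fraction $\tau/(8\Delta)=1/(64L)$ of $D_2$ has $e_i>\tau/4$.

The set $\{i\in Y:e_i>\tau/4\}$ is thus a feasible choice of $U$, and (7) gives $|U|\le16\mathcal E/\tau^2$. One sweep contributes at most
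$$\Delta^2(|I|+|U|)=O(\sigma\Lambda L^8/q^2)$$
to $\sum w_i^2$. All the sweeps together contribute $O(\sigma\Lambda L^8R^3)=O(\sigma\Lambda L^{23})$.

**Every Large Error Is Caught.** Let $B$ be a true cell, with mean $v$, such that $e_i>\tau$ for all $i\in B\cap X$. Consider a sweep for $X$ in which $B\cap Y$ is nonempty. If $D=(B\cap Y)\setminus I$ is not a test set, then $I$ contains more than half of $B\cap Y$. Otherwise $\|v_D-v\|\le\tau/8$, and each $i\in D_2$ satisfies
$$\big\langle(v_D-\hat g_i)^\circ,\ v-\hat g_i\big\rangle\ge\|v_D-\hat g_i\|-\tau/8\ge e_i-\tau/4.$$
Hence $Z(D)\ge5\tau/8$, and $D$ is suspicious.

In either case, at least a $1/(256L)$ fraction of $B\cap Y$ is retired. After all the sweeps for $X$, at most $Ne^{-L}<1$ items of $B\cap X$ are active.

Now let $i$ be active at the start of the scale, with $e_i>\Delta/2$. Apply (∗) with $v=g_i$. For the resulting $X$, the true cell of $i$ satisfies the hypothesis above, so $i$ is no longer active at the end of the scale. This proves the invariant for the next scale.

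The items still active after the last scale have $e_i\le2^{-L}$. Give them that width, which adds at most 1 to $\sum w_i^2$. ∎

## Examples

We illustrate the bounds with observed outcomes.

**Known Types.** Here $\mathfrak s=k$, and Theorem 3 gives $\tilde O(kmH^7/\epsilon^2)$ episodes. The number of outcomes is absent, so this can be far smaller than the number of parameters in the action model. The guarantee differs in kind from that of RAM-Rmax, which counts suboptimal steps in a discounted run without resets.

**One Relevant Sensor.** Suppose that two types are separated by an unknown threshold on one of $D$ real features. Each member of an isolable set must be its largest or smallest member in some feature, so $\mathfrak s\le2D$. The class has infinite eluder dimension, yet learning it costs no more in Theorem 3 than having $2D$ known types.

**A Straight Boundary.** Suppose that two surfaces meet along an unknown line in a square room with $n$ grid positions, and that the percept is the position. A set is isolable exactly when it is in strictly convex position. Hence $\mathfrak s=\Theta(n^{1/3})$, by a theorem of Jarník (1926). A KWIK learner of the types may instead have to abstain at every position.

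**Linear Color Classifiers.** For halfspaces over two or more continuous features, any finite set of points on a circle is isolable. Theorem 1 then gives environments that need $\Omega(2^H)$ episodes. Small VC dimension is therefore not enough for types to be learned efficiently.

## Conclusion

In episodic tasks with a known next-state function and observed outcomes, state types can be learned from percepts at a cost nearly linear in the isolation number, and this dependence cannot be improved in the worst case. Known types and unconstrained types are the two extremes of a single bound. The assumption that outcomes are observed matters: without it, even a KWIK-learnable class with two types can be exponentially hard.

Several questions remain open. The factor $H^7$ is not matched by the lower bound, and the logarithmic factors are large. The algorithm is not computationally efficient, and the analysis does not cover learning without resets.
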